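# Memory of local averages in place of self-confidence: thresholds for consensus in switching networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard convergence theorems for averaging over switching networks require each agent to put weight on its own state. On a fixed symmetric network, the Memory of Local Averages (MLA) model of Bhaskar et al. does without this. We ask how much memory is needed when the network switches arbitrarily. Agents take fixed convex combinations of past local averages, including the latest one, and nonzero network weights are bounded away from zero.

Suppose that $n$ agents use their last $m\ge2$ local averages. Consensus is guaranteed on connected undirected graphs of degree at most $d$, where $d\ge2$, if and only if $m\ge\min\{d,\lfloor n/2\rfloor\}$. On strongly connected digraphs it is guaranteed if and only if $m\ge n/2$. For every finite set of lags, we find the exact degree bound under which the states converge on undirected networks of every size, connected or not. For common memory weights with finite mean lag, consensus is guaranteed on strongly connected networks of every size exactly when the lags form a set of chromatic recurrence. If connectivity holds only at a set of times of positive upper density, the exact condition is density recurrence.

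## I. Introduction

Repeated local averaging, as in the DeGroot model [1], is a basic description of how a group comes to agree. When the network changes over time, the classical convergence theorems [2]–[4] assume *self-confidence*: every agent gives positive weight to its own current state. Without it, two agents can exchange their values forever.

We start from the MLA model of Bhaskar, Rangarajan, Shree, Campbell and Parise [5], in which an agent mixes its current and previous local averages. They prove that any strictly convex mixture gives consensus on a fixed, symmetric, connected network, even a periodic one. In that setting, two local averages can therefore replace self-confidence. We ask when the replacement survives switching.

There are two kinds of answer. First, for finite memory there are sharp thresholds in the degree and the size of the network. On undirected networks, all states converge if each agent combines more consecutive local averages than it ever has neighbors at once. Second, for general memory the answer depends on the arithmetic of the lags. Lags $1,4,9,16,\dots$ give consensus on all strongly connected switching networks, whereas lags $1,2,4,8,\dots$ can fail with six agents.

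Much of the literature on consensus with memory concerns speed on a fixed network, see e.g. [5]–[7]. The convergence theorems for delayed switching networks in [4] keep an undelayed self-loop. Self-loops are known to be unnecessary if, at each step, any two agents listen to a common agent [8]. For a general finite set of stochastic matrices, Blondel and Olshevsky [9] give a combinatorial criterion for consensus and show that deciding it is NP-hard.

The closest work is by Nowak [10], who replaces self-confidence by an *aperiodic core*, a suitable aperiodic subgraph that is present at all times. Our networks need not have a single permanent link, and their augmented graphs need not have a common cycle. Our main conditions are also necessary. We borrow three ideas: the reduction to zero patterns, as in [9]; the tracking of the smallest positive entry, as in [3], [10]; and stars with a moving center, which Avin, Koucký and Lotker [11] used to slow down random walks.

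## II. The Switching MLA Model

### A. Model formulation

Let $x_i(k)$ be the state of agent $i\in\{1,\dots,n\}$ and $z_i(k)$ its local average. For $k\ge0$,

$$
\mathbf z(k)=A(k)\mathbf x(k),\qquad x_i(k)=\sum_{\ell\ge1}\gamma_{i\ell}\,z_i(k-\ell). \tag{1}
$$

The initial memory $\{\mathbf z(k)\}_{k<0}$ is an arbitrary bounded sequence. The next two assumptions hold in all that follows.

**Assumption 1.** Each $A(k)=[a_{ij}(k)]$ is non-negative and row-stochastic. Its positive entries are at least some $\alpha>0$ that does not depend on $k$.

**Assumption 2.** For each $i$, we have $\gamma_{i\ell}\ge0$, $\gamma_{i1}>0$, $\sum_\ell\gamma_{i\ell}=1$ and $\sum_\ell\ell\gamma_{i\ell}<\infty$.

The *lag set* of agent $i$ is $L_i=\{\ell:\gamma_{i\ell}>0\}$. We call $\{1,\dots,m\}$ the *window* of length $m$. The DeGroot model has the window of length 1. The model of [5] with $\gamma\in(0,1)$ has the window of length 2. The self-confident rule $\mathbf x(k+1)=\theta\mathbf x(k)+(1-\theta)\mathbf z(k)$ corresponds to geometric weights on all positive lags.

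Agent $i$ *listens to* $j$ at time $k$ if $a_{ij}(k)>0$, and these arcs form the graph $G(k)$. The graph is *undirected* if listening is mutual. This does not require symmetric weights, so it covers agents that weight their neighbors equally. Self-loops are allowed but not required, and an agent is not counted among its own neighbors. In all our counterexamples, each agent gives equal weights to those it listens to.

The model *reaches consensus* if, for every initial memory, all $x_i(k)$ converge to a common limit.

### B. Augmented system

Suppose the lag sets are finite. Let $m$ be the largest lag and $\beta$ the smallest positive $\gamma_{i\ell}$. The memory $\hat{\mathbf z}(k)=[\mathbf z(k-1);\dots;\mathbf z(k-m)]$ satisfies

$$
\hat{\mathbf z}(k+1)=\hat A(k)\hat{\mathbf z}(k). \tag{2}
$$

The first block row of $\hat A(k)$ has blocks $A(k)\operatorname{diag}(\gamma_{1\ell},\dots,\gamma_{n\ell})$, and the other rows shift the memory. Thus $\hat A(k)$ is row-stochastic, with positive entries at least $\alpha\beta$. The intervals $[\min\hat{\mathbf z}(k),\max\hat{\mathbf z}(k)]$ are nested, and consensus follows if their length, the *spread*, tends to zero.

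A solution with values in $[0,1]$ is *polarized* at time $k$ if $x_i(k)=0$ and $x_j(k)=1$ for some $i,j$.

**Lemma 1.** Let the lag sets be finite. Suppose that, for every $k_0$, no solution with $\hat{\mathbf z}(k_0)\in\{0,1\}^{nm}$ is polarized at all the times $k_0,\dots,k_0+T-1$. Then every $T+m$ steps multiply the spread of any solution by at most $1-(\alpha\beta)^{T+m}$.

*Proof.* If $\mathbf x(k)>0$ entrywise, then $\mathbf z(k)>0$, and $\mathbf x(k+1)>0$ because $\gamma_{i1}>0$. The same holds for the solution $\mathbf 1-\mathbf x$. So if $W$ is a product of $T+m$ consecutive matrices in (2) and $\mathbf u\in\{0,1\}^{nm}$, then $W\mathbf u>0$ or $W\mathbf u<\mathbf 1$.

If rows $p$ and $q$ of $W$ had disjoint supports, the indicator $\mathbf u$ of the first support would give $(W\mathbf u)_p=1$ and $(W\mathbf u)_q=0$. Hence any two rows share a column in which both entries are at least $(\alpha\beta)^{T+m}$. This gives the contraction. ∎

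## III. Convergence Guarantees for Finite Memory

All lag sets in this section are finite.

### A. Undirected networks with no connectivity assumption

**Assumption 3.** Every $G(k)$ is undirected, and agent $i$ has at most $d_i$ neighbors at each time.

The degree that a lag set $L$ can tolerate is given by an expansion constant. For a periodic set $B\subseteq\mathbb Z$, let $e(B)$ and $r(B)$ count the elements of $B\setminus(B+L)$ and of $(B+L)\setminus B$ in one period. Define

$$
\tau(L)=\min\{\,r(B)/e(B):\ B\text{ periodic},\ e(B)>0\,\}. \tag{3}
$$

**Lemma 2.** Let $1\in L\subseteq\{1,\dots,m\}$. The minimum in (3) is attained, $1\le\tau(L)\le|L|$, and $\tau(\{1,\dots,m\})=m$. For every $B\subseteq\mathbb Z$ and every finite interval $I$ of integers,

$$
|I\cap((B+L)\setminus B)|\ \ge\ \tau(L)\big(|I\cap(B\setminus(B+L))|-2^m\big). \tag{4}
$$

*Proof.* Reading the indicator of $B$ in overlapping blocks of length $m$ gives a walk in the de Bruijn graph on $\{0,1\}^m$. The arc used at time $k$ determines whether $k\in B$ and whether $k\in B+L$. Closed walks correspond to periodic sets. They decompose into simple cycles, so one of the finitely many simple cycles attains the minimum. Any finite walk decomposes into cycles and a path with fewer than $2^m$ arcs, which gives (4).

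Since $B+L$ contains a translate of $B$, we have $r(B)\ge e(B)$. The set $B=(m+1)\mathbb Z$ has $e=1$ and $r=|L|$.

Finally, let $L$ be the window, $B$ periodic and $k\in B\setminus(B+L)$. The last element $t$ of $B$ before $k$ satisfies $t+m<k$, so $t+1,\dots,t+m\in(B+L)\setminus B$. Different $k$ give disjoint blocks, and hence $r\ge me$. ∎

For a non-negative solution of (1), split the agents at time $k$ into four classes:

$$
\begin{aligned}
E&=\{i:x_i=0,\ z_i>0\}, & R&=\{i:x_i>0,\ z_i=0\},\\
P&=\{i:x_i>0,\ z_i>0\}, & O&=\{i:x_i=0,\ z_i=0\}.
\end{aligned}
$$

Over an interval of time, let $e_i$ and $r_i$ count the steps that agent $i$ spends in $E$ and in $R$. If $B_i=\{k:z_i(k)>0\}$, then $x_i(k)>0$ exactly when $k\in B_i+L_i$. Writing $\tau_i=\tau(L_i)$, we obtain from (4) that

$$
r_i\ge\tau_i(e_i-2^m). \tag{5}
$$

**Lemma 3.** Under Assumption 3, each agent in $R$ has at least one neighbor, and all its neighbors are in $E$. No edge joins $P$ to $O$.

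*Proof.* An agent with $z_i=0$ listens only to agents with zero state. This excludes edges between $O$ and $P$, and self-loops in $R$. An agent $i\in R$ therefore has a neighbor. Any neighbor $j$ has $x_j=0$, and $z_j>0$ because $j$ listens to $i$. ∎

For the converse results we use the following construction. Let all agents have lag set $L$, and fix a set $B$ of period $q$ that attains (3). A *team* consists of $q$ agents labeled by $\mathbb Z_q$. At time $k$, agent $i$ is

- a *hub* if $i+k\in B\setminus(B+L)$,
- a *leaf* if $i+k\in(B+L)\setminus B$,
- *sheltered* if $i+k\notin B\cup(B+L)$,
- *free* if $i+k\in B\cap(B+L)$.

A team always has $e=e(B)$ hubs and $r=r(B)$ leaves. Call $z_i(k)$ *protected* if $i+k\notin B$, that is, if $i$ is a leaf or sheltered. The state of a hub or sheltered agent is an average of its own protected values. Consider the condition

> (T) Leaves and sheltered agents listen only to hubs and sheltered agents of their own team.

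While (T) holds, new protected values are averages of old ones. So the protected values and hub states of a team stay in any interval that contains the protected values in its memory.

**Theorem 4.**

(i) Under Assumption 3, suppose $d_i<\tau(L_i)$ for all $i$. Then every state converges, and agents that are neighbors infinitely often have the same limit.

(ii) Suppose all agents have lag set $L$, and let $d\ge\tau(L)$ be an integer. Then the conclusion of (i) fails for some $n$, some initial memory and some sequence of undirected graphs with degrees at most $d$.

*Proof.* (i) After a finite time, only edges that recur infinitely often are used. Each component of the graph of these edges then evolves on its own. We may thus assume that this graph is connected, and must prove consensus.

Fix $k_0$. Consider the solution whose memory at time $k_0$ is zero except for $z_1(k_0-1)=1$. It has $\mathbf x(k)\ne0$ for all $k\ge k_0$, because every agent is listened to by some agent and $\gamma_{j1}>0$ for all $j$.

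*Part 1: $E$ is nonempty boundedly often.* Lemma 3 gives $|R|\le\sum_{i\in E}d_i$ at each step. Summing over any interval, we get $\sum_i r_i\le\sum_i d_ie_i$. By (5) and $\tau_i\le m$,

$$
\sum_i e_i\le C:=\frac{nm2^m}{\min_i(\tau_i-d_i)}.
$$

Call step $k$ *quiet* if $k\ge k_0+2m$ and $E$ is empty throughout $[k-2m,k]$. At most $N=(2m+1)(C+1)$ steps are not quiet.

*Part 2: positive entries stay bounded below.* Let $k$ be quiet. By Lemma 3, $R$ is also empty on $[k-2m,k]$, so there $z_i>0$ if and only if $x_i>0$. If $z_i$ is positive somewhere in $[k-2m,k-m)$, it stays positive through time $k$, since $\gamma_{i1}>0$. Otherwise agent $i$ has zero memory at time $k-m$, and $z_i$ stays zero through time $k$.

Thus at a quiet step, agents in $P$ have entirely positive memory and all others have zero memory. Agents in $P$ listen only to $P$, so the smallest positive entry of $\hat{\mathbf z}$ does not decrease. Any other step multiplies it by at least $\alpha\beta$. All positive entries are therefore always at least $\delta=(\alpha\beta)^N$.

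*Part 3: contraction.* Eventually all steps are quiet. Then $P$ is constant and nonempty, and no edge leaves it, so it contains every agent. Hence some product $\hat A(k_1)\cdots\hat A(k_0)$ has a column with all entries at least $\delta$. It multiplies the spread of any solution by at most $1-\delta$. Since $\delta$ does not depend on $k_0$, repeating this proves consensus.

(ii) Take two teams, with constant initial memories 0 and 1. Since $r\le de$, at each time we can join every leaf to one hub of its team, with at most $d$ leaves per hub. Give self-loops to the agents left without neighbors. These *standard* graphs satisfy (T).

Suppose the conclusion of (i) held for all undirected sequences on these $2q$ agents with degrees at most $d$. Choose $0=\varepsilon_0<\varepsilon_1<\dots<1/3$. We build a sequence in rounds. At the start of round $j$, the protected values in each team's memory will be within $\varepsilon_j$ of that team's initial value.

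If standard graphs were used forever from the start of round $j$, every state would converge. Every agent is a hub in each period, so its limit would be within $\varepsilon_j$ of its team's value. Hence, after finitely many standard steps, all states and memories are within $\varepsilon_{j+1}$ of their team's value.

Continue until the two agents labeled 0 are hubs. End the round with one step in which these two are joined and all other agents have only self-loops. The new protected values are within $\varepsilon_{j+1}$, as required.

The two agents are neighbors infinitely often, and at those times their states differ by at least $1/3$. This is a contradiction. ∎

*Remark:* For windows, the condition in (i) says that each agent's window is longer than its own degree bound. By Lemma 2, no lag set of the same cardinality does better. Some do worse: $B=3\mathbb Z$ shows that $\tau(\{1,4\})=1$, while $\tau(\{1,2\})=2$.

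### B. Connected undirected networks

Connectivity at every step raises the threshold by one.

**Theorem 5.**

(i) Under Assumption 3, suppose every $G(k)$ is connected and $2\le d_i<\tau(L_i)+1$ for all $i$. Then the model reaches consensus at a geometric rate.

(ii) Suppose all agents have lag set $L$, and let $d>\tau(L)+1$ be an integer. For all large $n$, consensus fails on some sequence of connected undirected graphs with degrees at most $d$. For the window of length $m$, it already fails for $d=m+1$ and every $n\ge2m+2$.

*Proof.* (i) Consider a time at which a solution is polarized. Primes refer to the complementary solution $\mathbf 1-\mathbf z$. By connectivity, $E$ and $E'$ are nonempty. Put

$$
D=\sum_{i\in E}(d_i-1)-|R|,
$$

and define $D'$ likewise. We claim that $D+D'\ge0$.

Deleting $E$ from $G(k)$ leaves at most $1+\sum_{i\in E}(d_i-1)$ components. By Lemma 3, each agent of $R$ is one of them. If $P\cup O$ is nonempty, it contributes at least one more. So $D\ge-1$, and similarly $D'\ge-1$. By symmetry, it suffices to show that $D=-1$ implies $D'\ge1$.

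If $D=-1$, every agent is in $E\cup R$, and $n-1=\sum_{i\in E}d_i$. Ignoring self-loops, there are at least $n-1$ edges, and each of them meets $E$. Hence the graph is a tree in which every $i\in E$ has exactly $d_i\ge2$ neighbors.

Agents in $R'$ have $z_i=1$, so $R'\subseteq E$. Their neighbors are in $E'$. The nonempty forest induced on $R'\cup E'$ thus has at least $2|R'|$ edges, which gives $2|R'|\le|R'|+|E'|-1$. Therefore $D'\ge|E'|-|R'|\ge1$, proving the claim.

Now suppose the solution is polarized at $T$ consecutive times. Summing the claim and applying (5) to both solutions gives

$$
\sum_i(\tau_i+1-d_i)(e_i+e_i')\le nm2^{m+1}.
$$

Since $\sum_i(e_i+e_i')\ge2T$, we get $T\le nm2^m/\min_i(\tau_i+1-d_i)$. Lemma 1 applies.

(ii) Take two teams with initial memories 0 and 1. Now $e\le r\le(d-1)e-1$. In each team, arrange the $e$ hubs and $e-1$ of the leaves in an alternating path. Attach each remaining leaf to a hub whose degree is still below $d$. This uses $r+e-1\le de-2$ of the $de$ edge ends available at the hubs.

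In each team, use one spare end to attach a path through its sheltered agents. Use the other to join the two teams by a path through all free agents and any number of additional agents. The graph is connected, has degrees at most $d$, and satisfies (T). The hubs of the two teams therefore always have states 0 and 1.

For the window, take $B=(m+1)\mathbb Z$. A team then has one hub, $m$ leaves and no other agents. Only one spare end is needed, so $d=m+1$ suffices. ∎

### C. Special case of windows

For windows we also obtain the exact dependence on the number of agents.

**Theorem 6.** Let $n\ge2$ agents all use the window of length $m\ge2$.

(i) Consensus is reached on every sequence of strongly connected digraphs if and only if $n\le2m$.

(ii) Let $d\ge2$. Consensus is reached on every sequence of connected undirected graphs with degrees at most $d$ if and only if $d\le m$ or $n\le2m+1$.

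When these conditions hold, convergence is geometric.

*Proof.* *Part 1: sufficiency in (i).* Let a solution be polarized at times $k_0,\dots,k_0+T-1$. We count the $n(T+m)$ *cells* $(i,k)$ with $k_0-m\le k<k_0+T$.

Say that $i$ *departs* at time $k$ if $x_i(k)\in\{0,1\}$ and $z_i(k)\ne x_i(k)$. In that case $z_i(k-m)=\dots=z_i(k-1)=x_i(k)$, and we assign these $m$ cells to the departure. They end a maximal constant run of $z_i$, so different departures receive disjoint cells. Call a cell *mixed* if $0<z_i(k)<1$. Mixed cells are never assigned.

Define the *cost* of a step as $m$ times its number of departures plus its number of mixed cells. The total cost is at most $n(T+m)$.

By strong connectivity, each step has a departure from state 0 and one from state 1. Let $k>k_0$. An agent that departed at $k-1$ has $z_i(k-2)\ne z_i(k-1)$, so $0<x_i(k)<1$. The set $Y=\{i:0<x_i(k)<1\}$ is thus nonempty and proper, and some $w\notin Y$ listens to $Y$. This agent departs, and its cell is mixed.

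Step $k$ therefore costs at least $2m+1$. If $n\le2m$, then $(2m+1)(T-1)\le2m(T+m)$, so $T\le2m^2+2m+1$. Lemma 1 applies.

*Part 2: sufficiency in (ii).* The case $d\le m$ follows from Theorem 5. For the other case, we show that on undirected graphs each step with $k_0<k<k_0+T-1$ costs at least $2m+2$.

Otherwise there are exactly two departing agents, $w$ and $b$, and only $w$ has a mixed cell. By symmetry, take $x_w(k)=0$ and $x_b(k)=1$. Then $z_b(k)=0$, so all neighbors of $b$ have state 0. Any other agent with state 1 does not depart, so all its neighbors have state 1, and $b$ is not among them. By connectivity, $b$ is the only agent with state 1.

An agent with $z_i(k)=1$ would now be a neighbor of $b$. It would have state 0, and so would be a third departing agent. Hence $\mathbf z(k)<\mathbf 1$ and $\mathbf x(k+1)<\mathbf 1$, contradicting polarization.

If $n\le2m+1$, it follows that $(2m+2)(T-2)\le(2m+1)(T+m)$. Thus $T\le2m^2+5m+4$, and Lemma 1 applies.

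*Part 3: necessity.* Theorem 5(ii) covers every case except $n=2m+1$ in (i). For that case, label the agents by $\mathbb Z_{2m+1}$. At time $k$, let

- agents $k+1,\dots,k+m$ listen only to agent $k$,
- agents $k-m+1,\dots,k$ listen only to agent $k-m$,
- agent $k-m$ listen to all the others.

This graph is strongly connected. Give initial memory 0 to agents $0,\dots,m$ and 1 to the rest. At each time $k-\ell\ge0$ with $1\le\ell\le m$, agent $k$ listened only to agent $k-\ell$, and agent $k-m$ only to agent $k-\ell-m$. Induction gives $x_k(k)=0$ and $x_{k-m}(k)=1$ for all $k\ge0$. ∎

Thus the model of [5] with $\gamma\in(0,1)$ tolerates arbitrary strongly connected switching for at most four agents, and arbitrary connected undirected switching for at most five.

*Remark:* The counterexamples for Theorem 6 use only one property of the update: an agent whose last $m$ local averages all equal $v$ adopts the state $v$. They therefore also apply to signed, time-varying and nonlinear rules with this property, including the model of [5] for every real $\gamma$.

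## IV. Consensus for Any Number of Agents

We now allow infinite lag sets and drop the degree bounds.

**Assumption 4.** All agents use the same weights $\gamma_\ell$, with lag set $L$.

This assumption holds throughout the section. A coloring of a set of integers is *proper* if integers whose difference lies in $L$ have different colors. Let $\chi(L)\le\infty$ be the least number of colors in a proper coloring of $\mathbb Z$.

The set $L$ is *chromatically recurrent* if $\chi(L)=\infty$. It is *density recurrent* if every set of positive integers with positive upper density has two elements whose difference lies in $L$. See [12] for both notions.

### A. Networks that are connected at every step

The first lemma is a known type of statement, going back to Copson [13].

**Lemma 7.** If $h:\mathbb Z\to\mathbb R$ is bounded and $h(k)\le\sum_\ell\gamma_\ell h(k-\ell)$ for $k\ge0$, then $h(k)$ converges as $k\to\infty$.

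*Proof.* Put $t_j=\sum_{\ell>j}\gamma_\ell$ and $S(k)=\sum_{j\ge0}t_jh(k-j)$. By Assumption 2, $\sum_jt_j<\infty$, so $S$ is bounded. The slack in the inequality at time $k$ equals $S(k-1)-S(k)$, and is therefore summable. Hence

$$
h(k)=\sum_{\ell=1}^k\gamma_\ell h(k-\ell)+b(k),\qquad \sum_{k\ge0}|b(k)|<\infty.
$$

For an aperiodic probability distribution $(\gamma_\ell)$, the renewal theorem [14, Ch. XIII] states that the solution of this equation tends to $\sum_kb(k)/\sum_\ell\ell\gamma_\ell$. Aperiodicity holds because $\gamma_1>0$. ∎

By Lemma 7, $\max_iz_i(k)$ and $\min_iz_i(k)$ have limits $H^+$ and $H^-$. Since

$$
\max_iz_i(k)\le\max_ix_i(k)\le\sum_\ell\gamma_\ell\max_iz_i(k-\ell),
$$

we also have $\max_ix_i(k)\to H^+$, and similarly $\min_ix_i(k)\to H^-$. A solution converges to consensus exactly when $H^+=H^-$.

**Lemma 8.** Suppose $H^+>H^-$. Let $F\subset\mathbb Z$ be finite, and suppose that for infinitely many $t\ge0$ all the graphs $G(t+f)$, $f\in F$, are strongly connected. Then $F$ has a proper coloring with $n$ colors.

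*Proof.* Pass to a subsequence of these $t$ along which, for every $f\in F$, the graph $G(t+f)$ is constant and $\mathbf x(t+f)$, $\mathbf z(t+f)$, $A(t+f)$ converge. Denote the limits by $\bar{\mathbf x}(f)$, $\bar{\mathbf z}(f)$, $\bar A(f)$. By Assumption 1, $\bar A(f)$ has the same graph.

The set $U_f=\{i:\bar x_i(f)=H^+\}$ is nonempty and proper. Choose an agent $c(f)\in U_f$ that listens to an agent outside $U_f$. Then $\bar z_{c(f)}(f)<H^+$.

Suppose $c(f)=c(f+\ell)=i$ with $\ell\in L$. Passing to the limit in (1) gives

$$
H^+=\bar x_i(f+\ell)\le\gamma_\ell\bar z_i(f)+(1-\gamma_\ell)H^+<H^+.
$$

So $c$ is a proper coloring. ∎

A *leader* is an agent that always listens only to itself.

**Theorem 9.**

(i) Consider one leader and $n$ followers, where in every $G(k)$ each follower has a directed path to the leader. Consensus is reached on all such sequences if and only if $n<\chi(L)$.

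(ii) Consider $n$ agents with no leader. If $n<\chi(L)$, consensus is reached on every sequence of strongly connected graphs. If $n\ge2\chi(L)$, it fails on some sequence of undirected trees.

In particular, consensus is reached on strongly connected sequences of every size if and only if $L$ is chromatically recurrent.

*Proof.* Let $n<\chi(L)$. A graph is $n$-colorable if all its finite subgraphs are [15], so some finite $F\subset\mathbb Z$ has no proper $n$-coloring. Lemma 8 now gives consensus in (ii).

In (i), the leader's state converges to some $v$ by Lemma 7. If consensus fails, we may assume $H^+>v$ after a change of sign. Repeat the proof of Lemma 8. The set $U_f$ excludes the leader, so a path to the leader supplies the agent $c(f)$. This properly colors $F$ by the $n$ followers, a contradiction.

For the converses, take a group of at least $\chi(L)$ agents with constant initial memory $u$. Let $c$ be a proper coloring of $\mathbb Z$ by members of the group. At time $k$, let all members other than $c(k)$ listen only to $c(k)$. Since $c(k)\ne c(k-\ell)$ for $\ell\in L$, induction gives $x_{c(k)}(k)=u$ for all $k$, whomever $c(k)$ listens to.

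In (i), take $u=1$ and let $c(k)$ listen to a leader with memory 0. In (ii), split the agents into two such groups, with $u=0$ and $u=1$. Make each group an undirected star, and join the two centers. ∎

Neither bound in (ii) can be improved in general. For $L=\{1\}$, consensus fails with $2=\chi(L)$ agents. A window of length $m\ge2$ has $\chi(L)=m+1$, and by Theorem 6 its first failure on connected undirected graphs is at $n=2\chi(L)$.

The powers of two have $\chi(L)=3$, by coloring modulo 3, so six agents can fail. The squares are density recurrent by the Furstenberg–Sárközy theorem [16], [17]. They are therefore chromatically recurrent, and they work for every $n$.

### B. Networks that are connected part of the time

**Theorem 10.** The following are equivalent.

(a) For every $n$, consensus is reached on every sequence of digraphs that is strongly connected at a set of times of positive upper density.

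(b) $L$ is density recurrent.

*Proof.* (b) ⇒ (a). Suppose consensus fails for $n$ agents, and the set $K$ of strongly connected times has upper density $\eta>0$. Fix $N$. Infinitely many $t$ satisfy $|K\cap(t,t+N]|\ge\eta N/2$, and infinitely many of these give the same set $F=(K-t)\cap[1,N]$.

By Lemma 8, $F$ has a proper $n$-coloring. Its largest color class $S_N$ has no difference in $L$, and $|S_N|\ge2\varepsilon N$ with $\varepsilon=\eta/(4n)$.

Let $t_N\in\{0,\dots,N\}$ minimize $g(t)=|S_N\cap[1,t]|-\varepsilon t$. Then

$$
N-t_N\ge g(N)-g(t_N)\ge\varepsilon N.
$$

Also, $S_N-t_N$ has at least $\varepsilon j$ elements in $[1,j]$ for every $j\le N-t_N$. A pointwise subsequential limit of these shifted sets has positive upper density and no difference in $L$. This contradicts (b).

(a) ⇒ (b). Suppose $S$ has positive upper density and no difference in $L$. Take four agents with initial memories $0,0,1,1$. At times in $S$, use the undirected path $1-2-3-4$ without self-loops. At other times, let agents 1 and 2 listen only to agent 1, and agents 3 and 4 only to agent 4.

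By induction, $z_1(k)=0$ for all $k$, and $z_2(k)=0$ for $k\notin S$. Indeed, for $k\notin S$ both equal $x_1(k)=0$. For $k\in S$, no time $k-\ell$ with $\ell\in L$ lies in $S$, so $z_1(k)=x_2(k)=0$. Thus $x_1\equiv0$, and by symmetry $x_4\equiv1$. So (a) fails. ∎

Kříž [18] constructed a chromatically recurrent set that is not density recurrent; see also [12, Thm. 1.1]. Adding the lag 1 preserves both properties, because the witnessing set can be restricted to one parity class. There is therefore a memory that brings any number of agents to consensus when they are always strongly connected, yet fails for four agents that are connected at a set of times of positive upper density.

### C. Comparison with symmetric weights

The matrix in [5] is symmetric. If every $A(k)$ is symmetric, the thresholds in size and degree disappear.

**Theorem 11.** Consensus is reached for every $n$ and every sequence of symmetric matrices with connected graphs if and only if $L$ contains an even number.

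*Proof.* If all lags are odd, two agents that listen only to each other have the solution $\mathbf z(k)=(-1)^k[1,-1]^T$.

Conversely, let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. It commutes with every $A(k)$, and $\|A(k)\|_2=1$. By Lemma 7, $\|\Pi\mathbf z(k)\|_2$ tends to some $\rho$. A diagonal subsequence of time shifts of $(\Pi\mathbf x,\Pi\mathbf z,A)$ converges to a solution $(\bar{\mathbf x},\bar{\mathbf z},\bar A)$ of (1) on all of $\mathbb Z$. It has $\|\bar{\mathbf z}(k)\|_2=\rho$ for all $k$, so

$$
\rho=\|\bar A(k)\bar{\mathbf x}(k)\|_2\le\|\bar{\mathbf x}(k)\|_2\le\rho.
$$

By strict convexity, equality on the right forces $\bar{\mathbf x}(k)=\bar{\mathbf z}(k-\ell)$ for all $\ell\in L$. The matrix $\bar A(k)$ is symmetric and irreducible, and $\bar{\mathbf x}(k)\perp\mathbf 1$. Equality on the left therefore forces $\bar A(k)\bar{\mathbf x}(k)=-\bar{\mathbf x}(k)$.

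Hence $\bar{\mathbf z}(k)=-\bar{\mathbf z}(k-\ell)$ for all $\ell\in L$. Using both $\ell=1$ and an even lag gives $\rho=0$, so $H^+=H^-$. ∎

## V. Conclusion

Memory of local averages can replace self-confidence in switching networks, within limits set by the lags and not by the sizes of their weights. The table lists the necessary and sufficient conditions obtained, under Assumptions 1, 2 and 4. The first row concerns the convergence property of Theorem 4, and the others concern consensus.

| Switching networks | Lags | Exact condition |
|---|---|---|
| Undirected, degree $\le d$, all $n$ | finite $L$ | $d<\tau(L)$ |
| Connected undirected, degree $\le d$ ($d\ge2$), $n$ agents | window, $m\ge2$ | $m\ge\min\{d,\lfloor n/2\rfloor\}$ |
| Strongly connected, $n$ agents | window, $m\ge2$ | $m\ge n/2$ |
| Leader reachable from $n$ followers | any $L$ | $n<\chi(L)$ |
| Strongly connected, all $n$ | any $L$ | $L$ chromatically recurrent |
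| Strongly connected with positive upper density, all $n$ | any $L$ | $L$ density recurrent |
| Connected with symmetric weights, all $n$ | any $L$ | $L$ contains an even lag |

Two cases remain open for general lag sets: the boundary $d=\tau(L)+1$ in Theorem 5, and the range $\chi(L)\le n<2\chi(L)$ in Theorem 9(ii). Our contraction factors are also crude, and the optimal worst-case rates are not determined here.
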